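# On the Accumulation of Quantization Error in Multi-Hop All-Reduce for Serverless Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear speedup of quantized parallel restarted SGD under All-Reduce was first proved for updates that are quantized once. A ring All-Reduce forwards partial sums, so it must quantize again at each of its $M$ hops. The usual variance estimate then grows like $(1+\beta^2)^M$, where $\beta^2=d/(4s^2)$ for $s$ levels in dimension $d$. We show that this compounding does not occur for the QSGD quantizer. On every reduction tree of depth at most $s$, the relative mean squared error is $O(\beta+\beta^2)$, whatever the number of workers. At any depth, it grows at most linearly. On long rings in high dimension, the worst-case error is asymptotic to $2\beta/\pi$ for fine quantization and to $4\beta^2$ for coarse quantization. Centered noise of variance $\sigma^2$ is averaged down to a worst-case floor of $(1+O(\beta))\beta^2\sigma^2$, which is the variance bound for quantizing one gradient once. For non-convex training on identically distributed data, with $N$ synchronizations and $K$ local steps, we obtain the leading rate $O\big(\sqrt{(1/M+d/s^2)/(NK)}\big)$. A matching lower bound for $K=1$ and $\beta\le1$ shows that the speedup is of order $\min\{M,s^2/d\}$.

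**Keywords:** Distributed Machine Learning · All-Reduce · Quantization

## 1 Introduction

In serverless learning, $M$ workers with data distributions $\mathcal D_m$ solve

$$\min_x F(x)=\frac1M\sum_{m=1}^M F_m(x),\qquad F_m(x)=\mathbb E_{\xi\sim\mathcal D_m}f_m(x,\xi),\tag{1}$$

without a central node. Wu et al. [12] reduce the traffic by combining local steps with the QSGD quantizer [1]. Their algorithm, Quantized-PR-SGD, has linear speedup under All-Reduce (AR). Their experiments use $s=\sqrt d$ levels, which costs a constant number of bits per coordinate.

In that algorithm each worker quantizes once and sends the result to all the others, so everyone receives $M-1$ messages. Ring AR [10] avoids this load by passing a running sum. However, a sum of two quantized vectors is not a quantized vector. To keep messages short, the ring has to compute

$$u_0=0,\qquad u_m=Q_s(u_{m-1}+g_m),\qquad m=1,\dots,M.\tag{2}$$

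This creates a feedback loop. Rounding noise enlarges the norm, a larger norm coarsens the next grid, and a coarser grid produces more noise. One application of $Q_s$ can multiply the second moment by $1+\beta^2$, where $\beta^2=d/(4s^2)$. Iterating gives the *product bound* $(1+\beta^2)^M$, which is $1.25^M$ at $s=\sqrt d$.

We ask how large the error of (2) really is. The answer depends on a property that the one-hop variance does not capture: $Q_s$ is nearly idempotent. Although the grid moves with every call, an output of $Q_s$ lies close to its own new grid. The contributions are as follows:

- For $M\le s$, we bound the relative error of the ring independently of $M$. We determine its leading constant for both fine and coarse quantization. The fine constant $2/\pi$ comes from an isoperimetric problem for the partial sums.
- We derive the convergence rate of Quantized-PR-SGD on the ring and show that its noise term is tight. The choice $s=\sqrt d$ is stable but has bounded speedup. Linear speedup requires $s=\Omega(\sqrt{dM})$.
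- We extend the $O(\beta+\beta^2)$ bound to all reduction trees of depth at most $s$. For all $d$ and $s$, we show that the error is at most linear in the depth, and that linear growth can occur.

Section 2 reviews earlier work, and Section 3 gives two lemmas on the quantizer. Section 4 treats the ring and Section 5 general topologies. Section 6 concludes. All proofs are in Appendix A.

## 2 Related Work

**Cascaded compression** A later version of [12] describes the recursion (2) for ring AR. Wu et al. [13] call such schemes cascading compression. They give a bound exponential in $M$ for a stochastic sign compressor, and design a protocol that avoids the cascade. DynamiQ [5] requantizes partial sums in practice and compares topologies by a heuristic error analysis. We know of no earlier bound for (2) that is subexponential in $M$ at fixed $\beta$.

**Shared scales** IntSGD [9] and Global-QSGD [14] make the workers agree on a scale, so that their messages can be combined directly. We keep the original quantizer, whose scale is recomputed at each hop.

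**Stochastic rounding** Product bounds also appear in floating-point error analysis [2]. On a *fixed* grid, rounding a grid point plus an increment has variance at most the grid step times the $\ell_1$ norm of the increment [7]. This idea is our starting point. The new difficulty is that the grid in (2) is driven by the accumulated noise. We also use subadditivity of the rounding variance, a form of which serves to compare fixed grids in [8].

**In-network computation** Yang, Grover and Kar [15] show that distortions add along a tree, and determine the rates of optimal codes for Gaussian sources at small distortion. We study a fixed practical quantizer on arbitrary inputs.

## 3 Preliminary

### 3.1 Parallel Restarted SGD (PR-SGD)

In each round of PR-SGD [16], all workers start from a common model and take $K$ stochastic gradient steps of size $\gamma$. The common model then moves by the average of their displacements.

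### 3.2 The QSGD Quantizer

Let $d\ge2$ and $s\ge1$ be integers. For $v\in\mathbb R^d\setminus\{0\}$, put $h=\|v\|_2/s$. The quantizer $Q_s$ rounds each coordinate, independently and without bias, to one of the two adjacent multiples of $h$. Also $Q_s(0)=0$. Every call uses fresh randomness. The variance is

$$V(v):=\mathbb E\|Q_s(v)-v\|_2^2=h^2\sum_{i=1}^d\psi(v_i/h),\qquad \psi(t)=\{t\}(1-\{t\}),$$

where $\{t\}$ is the fractional part. The function $\psi$ is an increasing concave function of the distance to $\mathbb Z$ that vanishes at distance zero. It is therefore even, periodic and subadditive. Moreover,

$$|t|-t^2\le\psi(t)\le\min\{|t|,1/4\}.\tag{3}$$

Define

$$\beta=\frac{\sqrt d}{2s},\qquad \ell(v)=\frac{\|v\|_1}{s},\qquad U(v)=\frac{V(v)}{\|v\|_2},\qquad \Phi(v)=\|v\|_2+U(v),$$

with $U(0)=0$. By (3), $V(v)\le\beta^2\|v\|_2^2$ and $U(v)\le\ell(v)\le2\beta\|v\|_2$.

The first lemma expresses near-idempotence. For fine quantization, the variance of the next call contracts, up to a term of order $\beta/s$. For any quantization, $\Phi$ grows at a rate that does not depend on $d$.

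**Lemma 1.** *Let $u=Q_s(v)$.*

*(a) If $\beta\le1/2$, then $\mathbb EV(u)\le\frac54\beta\,V(v)+\frac{3\beta}{2s}\|v\|_2^2$.*

*(b) For all $d$ and $s$, $\ \mathbb E\Phi(u)^2\le(1+\sqrt2/s)^2\,\Phi(v)^2$.*

The second lemma bounds the effect of adding an input. Write $\|u\wedge g\|$ for the area of the parallelogram spanned by $u$ and $g$.

**Lemma 2.** *Let $w=u+g$. Then*

$$|U(w)-U(u)|\le\ell(g)+\|g\|_2,\tag{4}$$

$$|V(w)-V(u)|\le(\|u\|_2+\|g\|_2)\,\ell(g)+(\ell(u)+\ell(g))\,\|g\|_2,\tag{5}$$

$$|V(w)-V(u)|\le2\beta\|u\wedge g\|+\beta^2\|g\|_2(\|u\|_2+\|w\|_2).\tag{6}$$

*If $\beta\le1$, then also*

$$|V(w)-V(u)|\le\beta\|g\|_2(\|u\|_2+\|w\|_2).\tag{7}$$

### 3.3 Notation

- $\|\cdot\|$ is the Euclidean norm, and $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$.
- The inputs $g_1,\dots,g_M$ are square integrable. They may depend on each other, but not on the rounding randomness.
- $S_m=g_1+\dots+g_m$ and $v_m=u_{m-1}+g_m$.
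- $\Gamma=\sum_m\|g_m\|_{\rm rms}$ and $S_*=\max_m\|S_m\|_{\rm rms}\le\Gamma$.
- $T=\mathbb E\|u_M-S_M\|^2$ is the error, and $T/\Gamma^2$ is the *relative error*.
- $C$ and $c$ are positive absolute constants that may change between lines.

## 4 Quantized-PR-SGD on a Ring

Ring AR cuts the model into blocks and reduces each block along its own rotation of the ring. We allow any number of blocks, and $d$ denotes the dimension of one block. Each link carries at most two quantized messages per block.

**Algorithm 1: Quantized-PR-SGD with ring AR**

*Input:* initial point $x_1$, stepsize $\gamma$, interval $K$, number of rounds $N$.

For $n=1,\dots,N$:

1. Each worker $m$ takes $K$ SGD steps from $x_n$, reaches $x_{n,K}^{(m)}$, and sets $g_m=x_n-x_{n,K}^{(m)}$.
2. For each block, the workers run (2) in that block's order.
3. The encoded message $u_M$ of each block is forwarded unchanged to all workers.
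4. Every worker sets $x_{n+1}=x_n-u_M/M$, block by block.

The output of (2) is unbiased for $S_M$. Our main theorem bounds its error.

**Theorem 1.** *If $M\le s$, then for arbitrary inputs*

$$T\le C\big(\beta S_*\Gamma+\beta^2\Gamma^2\big).\tag{8}$$

*More precisely, the following bounds hold.*

*(a) If $\beta\le1/2$, put $\beta'=\beta/(1-5\beta/4)$. Then for every $M$,*

$$\mathbb E\|u_M\|^2\le S_*^2+T\le e^{4\beta M/s}(S_*+\beta'\Gamma)^2.$$

*(b) For every $d$, $s$ and $M$,*

$$T\le\mathbb E\|u_M\|^2\le e^{3M/s}(2\beta+2)^2\Gamma^2.$$

*(c) Let $\mathcal A=\frac12\sum_m\mathbb E\|S_{m-1}\wedge g_m\|$ be the expected area swept by the partial sums. Then $\mathcal A\le\Gamma^2/(2\pi)$. If $\beta\le1/2$ and $M\le s$, then*

$$T\le4\beta\mathcal A+C\big(\beta^{3/2}+\beta M/s\big)\Gamma^2.$$

These bounds are tight in the *high-dimensional limit*. In this limit $M$ is fixed, $d\to\infty$, and $\sqrt d/(2s)$ tends to a positive number, again denoted $\beta$.

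**Theorem 2.** *The following statements hold in the high-dimensional limit.*

*(a) Let the inputs be independent and uniform on $\{\pm\sigma/\sqrt d\}^d$. Then $\mathbb E\|u_M/M\|^2$ has a limit $\mathcal N_M$, and $\liminf_{M\to\infty}\mathcal N_M\ge\beta^2\sigma^2$. If $\beta\le1$, then $\mathcal N_M\ge\frac1{10}(1/M+\beta^2)\sigma^2$ for every $M$.*

*(b) There are independent inputs whose limiting relative error is at least $\max\{2\beta/\pi,\ 4\beta^2-1\}-o(1)$ as $M\to\infty$.*

**Sharp Constants** Let $d\to\infty$ and then $M\to\infty$. By Theorems 1 and 2, the worst-case relative error is $\Theta(\beta+\beta^2)$. It is asymptotic to $2\beta/\pi$ as $\beta\to0$ and to $4\beta^2$ as $\beta\to\infty$.

**Noise Floor** For independent centered inputs of variance at most $\sigma^2$ and $\beta\le1/2$, Theorem 1(a) gives

$$\mathbb E\|u_M/M\|^2\le e^{4\beta M/s}\big(M^{-1/2}+\beta'\big)^2\sigma^2.\tag{9}$$

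Together with Theorem 2(a), this places the worst-case floor between $\beta^2\sigma^2$ and $\beta'^2\sigma^2$. For $d=10^6$, $s=10^3$ and $M=200$, the right side of (9) is below $3\sigma^2$. The product bound $\sigma^2M^{-2}\sum_{j\le M}1.25^j$ exceeds $10^{15}\sigma^2$.

**One-Hop Variance Is Not Enough** Replace stochastic rounding by subtractive dithering with the same step $h=\|v\|/s$ and fresh dither at each hop. The error is then uniform on $[-h/2,h/2]^d$ for every input [4]. Its variance is exactly $\beta^2\|v\|^2/3$, one third of the bound for $Q_s$. For independent centered inputs of variance $\sigma^2$, however,

$$\mathbb E\|u_M\|^2=\sigma^2\sum_{j=1}^M(1+\beta^2/3)^j.$$

Thus the quantizer with the better one-hop guarantee is exponentially worse on the ring. In particular, Theorem 1 cannot follow from unbiasedness and a variance bound alone.

For training, we use the assumptions of [12].

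**Assumption 1.** Each $F_m$ has an $L$-Lipschitz gradient, and $F(x_1)-\inf F\le\Delta$. Samples are drawn independently, and stochastic gradients are unbiased with variance at most $\sigma^2$. For every $x$, $\frac1M\sum_m\|\nabla F_m(x)-\nabla F(x)\|^2\le\kappa^2$.

**Theorem 3.** *Suppose that Assumption 1 holds, $M\le s$, and $\gamma KL(1+\beta^2)\le c$. Then Algorithm 1 satisfies*

$$\frac1N\sum_{n=1}^N\mathbb E\|\nabla F(x_n)\|^2\le C\Big[\frac{\Delta}{\gamma KN}+\gamma KL\,\Sigma^2+(\gamma KL)^2\Big(\kappa^2+\frac{\sigma^2}K\Big)\Big],$$

*where*

$$\Sigma^2=\Big(\frac1M+\beta^2\Big)\frac{\sigma^2}K+\frac{\beta\kappa\sigma}{\sqrt K}+(\beta+\beta^2)\kappa^2.$$

**Corollary 1.** *Choose*

$$\gamma K=\min\Big\{\frac{c}{L(1+\beta^2)},\ \Big(\frac{\Delta}{LN\Sigma^2}\Big)^{1/2},\ \Big(\frac{\Delta}{L^2N(\kappa^2+\sigma^2/K)}\Big)^{1/3}\Big\}.$$

*Then the bound of Theorem 3 is*

$$O\Big(\Sigma\sqrt{\frac{L\Delta}N}+\Big(\kappa^2+\frac{\sigma^2}K\Big)^{1/3}\Big(\frac{L\Delta}N\Big)^{2/3}+\frac{(1+\beta^2)L\Delta}N\Big).$$

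The factor $1/M+\beta^2$ cannot be improved.

**Theorem 4.** *Fix $M$, $\beta\in(0,1]$ and $L,\Delta,\sigma>0$. Put $\nu^2=\frac1{10}(1/M+\beta^2)\sigma^2$, and let $N\ge\max\{2,\nu^2/(L\Delta)\}$. Run Algorithm 1 with one block, $K=1$ and any fixed stepsize. For all large $d$ in the high-dimensional limit, some problem satisfying Assumption 1 with $\kappa=0$ has*

$$\frac1N\sum_{n=1}^N\mathbb E\|\nabla F(x_n)\|^2\ge\frac{\nu}{40}\sqrt{\frac{L\Delta}N}.$$

**Linear Speedup** For $\kappa=0$, the ring performs like an exact average over about $\min\{M,s^2/d\}$ workers. Beyond $s^2/d$ workers, and up to $M=s$, adding workers changes the leading term by only a constant factor.

## 5 Extension: Arbitrary Topologies and Depths

A connected network need not contain a ring, but it can always aggregate along a spanning tree. Define a *reduction* to be a formula that uses each input once and is built from additions and applications of $Q_s$. Its *depth* $H$ is the largest number of quantizations between an input and the output. The ring has $H=M$. The symbol $T$ now denotes the mean squared distance from the output to $S_M$.

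**Theorem 5.** *Consider any reduction, with arbitrary inputs and arbitrary $d$ and $s$.*

*(a) If $H\le s$, then $T\le C(\beta+\beta^2)\Gamma^2$.*

*(b) For every $H$, $\ T\le\dfrac{dH}{2s}\Gamma^2$.*

*(c) Let $d=2$ and let $s$ be a power of two. There is $c_s>0$ such that the ring with inputs $g_m=(1,1)/\sqrt2$ has $T\ge c_sH\Gamma^2$ for every length $H=M$.*

**Corollary 2.** *Replace the ring in Algorithm 1 by any reduction of depth at most $s$. Then Theorem 3 and Corollary 1 hold for every $M$, with*

$$\Sigma^2=\frac{\sigma^2}{MK}+(\beta+\beta^2)\Big(\frac{\sigma^2}K+\kappa^2\Big).$$

**Effect of Topology** By Theorems 5(a) and 2(b), the long ring is the worst topology up to a constant factor in the high-dimensional limit.

**Effect of Depth** Part (b) excludes exponential growth for all parameters, including $s=1$. Part (c) shows that a depth-free bound needs some restriction on $H$, however fine the quantizer is. We do not claim that $H\le s$ is the widest such range.

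## 6 Conclusion

Repeated QSGD quantization behaves much better than its one-hop variance suggests. Up to depth $s$, the relative error is bounded independently of the topology, and on long rings we have identified its leading constants. Quantized-PR-SGD can therefore run over a multi-hop All-Reduce with its quantizer unchanged. The price on a ring is that the speedup saturates at order $s^2/d$. The exact worst-case error at depths beyond $s$ remains open.

## A Supplementary Materials: Proofs

### A.1 Proof of Lemma 1

Assume $v\neq0$. Put $R=\|v\|$, $h=R/s$ and $\rho=\|u\|/R$, and write $u=hq$ with $q\in\mathbb Z^d$. If $u\ne0$, its grid step is $\rho h$, so subadditivity gives

$$V(u)=\rho^2h^2\sum_i\psi(q_i/\rho)\le\rho^2\psi(1/\rho)\,h^2\|q\|_1.$$

For $\rho\ge1$ we have $\rho^2\psi(1/\rho)=\rho-1$. For $\rho<1$ we have $\rho^2\psi(1/\rho)\le\rho^2(1/\rho-1)\le1-\rho$. Hence, for every outcome including $u=0$,

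$$V(u)\le|\rho-1|\,h\,\|u\|_1.\tag{10}$$

**(a)** Let $e=u-v$, $z=\langle v,e\rangle/R$ and $\delta=\|u\|-R$. The coordinates of $e$ are independent and centered, with variance at most $h^2/4$. Therefore $\mathbb Ez^2\le h^2/4$, and the negative part of $z$ satisfies $\mathbb Ez_-=\frac12\mathbb E|z|\le h/4$. Since $\|e\|\le\sqrt d\,h=2\beta R$,

$$z\le\delta\le z+\frac{\|e\|^2}{2R}\le z+\beta\|e\|.$$

Using $V(v)\le\beta^2R^2$, $h\le R$ and $\beta\le1/2$, we get

$$\mathbb E\delta^2\le\big(h/2+\beta\sqrt{V(v)}\big)^2\le\tfrac12Rh+\tfrac14V(v).$$

By (10) and $\|u\|_1\le\sqrt d\,\|u\|$,

$$V(u)\le2\beta\|u\|\,|\delta|=\beta\big(\|u\|^2-R^2+\delta^2+4\|u\|\delta_-\big).$$

Here $\|u\|\delta_-\le Rz_-$ and $\mathbb E\|u\|^2-R^2=V(v)$. Taking expectations gives $\mathbb EV(u)\le\frac54\beta V(v)+\frac32\beta Rh$.

**(b)** Since $q$ has integer entries, $h\|u\|_1=h^2\|q\|_1\le\|u\|^2$. By (10),

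$$\Phi(u)\le R\rho\,(1+|\rho-1|)\le R\max\{1,\rho^2\}.$$

Moreover $\mathbb E[R\rho^2]=\Phi(v)\ge R$. Thus $\Phi(u)\le\Phi(v)+|R\rho^2-\Phi(v)|$.

Let $t_i=|v_i|/h$ and $j_i=\lfloor t_i\rfloor$, so that $\sum_it_i^2=s^2$. We have

$$(2j_i+1)^2\psi(t_i)\le j_i(j_i+1)+\psi(t_i)\le2t_i^2+\psi(t_i).$$

It follows that

$$\operatorname{Var}(\|u\|^2)=h^4\sum_i(2j_i+1)^2\psi(t_i)\le h^2\big(2R^2+V(v)\big)\le2h^2\Phi(v)^2.$$

So $R\rho^2=\|u\|^2/R$ has standard deviation at most $\sqrt2\,\Phi(v)/s$. Minkowski's inequality completes the proof. ∎

### A.2 Proof of Lemma 2

The functions $V$ and $U$ are continuous, locally Lipschitz away from $0$, and smooth off a null set. It suffices to bound their derivatives in direction $g$ at smooth points $v$. Integration along $v=u+ag$, $0\le a\le1$, then proves the claims for almost every $u$, and continuity gives the rest.

For $t=j+p$ with $j\ge0$ an integer and $0<p<1$, we have $\psi'(t)=1-2p$ and

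$$|\psi-t\psi'|=|p^2-j(1-2p)|\le t^2,\qquad |2\psi-t\psi'|=|p-j(1-2p)|\le t.$$

The derivative of $h=\|v\|/s$ in direction $g$ is at most $\|g\|/s$ in absolute value. Differentiating $U=\frac hs\sum_i\psi(v_i/h)$ and $V=h^2\sum_i\psi(v_i/h)$ therefore gives

$$|\partial_gU|\le\ell(g)+\|g\|,\qquad|\partial_gV|\le\|v\|\,\ell(g)+\ell(v)\,\|g\|.$$

These imply (4) and (5).

Next let $b_i=\psi'(v_i/h)$ and $\theta=\sum_i\psi(v_i/h)$. Then $\|b\|^2=d-4\theta$. The part of $\nabla V$ orthogonal to $v$ equals the corresponding part of $hb$. Since $V$ is homogeneous of degree two, the radial part has size $2V/\|v\|=2h\theta/s\le2\beta^2\|v\|$. Consequently

$$|\partial_gV|\le2\beta\|v\wedge g\|+2\beta^2\|v\|\|g\|.$$

If $\beta\le1$, then $\theta\le d/4\le s^2$, and so

$$\|\nabla V\|^2\le h^2(d-4\theta+4\theta^2/s^2)\le h^2d=(2\beta\|v\|)^2.$$

Along the segment, $\|v\wedge g\|=\|u\wedge g\|$, and the mean of $\|v\|$ is at most $(\|u\|+\|w\|)/2$ by convexity. This proves (6) and (7). ∎

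### A.3 Proof of Theorem 1

Given the inputs, the rounding errors are martingale differences. Put $T_m=\mathbb E\|u_m-S_m\|^2$. Then

$$T_m=T_{m-1}+\mathbb EV(v_m),\qquad \mathbb E\|u_m\|^2=\mathbb E\|S_m\|^2+T_m,\qquad \mathbb E\|v_m\|^2=\mathbb E\|S_m\|^2+T_{m-1}.\tag{11}$$

Write $G_m=\|g_m\|_{\rm rms}$.

**(a)** Let $\lambda=5\beta/4\le5/8$, and define the potential

$$Z_m=T_m+\frac{\mathbb EV(u_m)}{1-\lambda},\qquad Z_0=0.$$

By Lemma 1(a) and (11),

$$Z_m-Z_{m-1}\le\frac{\mathbb E[V(v_m)-V(u_{m-1})]}{1-\lambda}+\frac{4\beta}s\,\mathbb E\|v_m\|^2.\tag{12}$$

Set $y_m=(S_*^2+Z_m)^{1/2}$. By (11), both $\|u_{m-1}\|_{\rm rms}$ and $\|v_m\|_{\rm rms}$ are at most $y_{m-1}$. Applying (7) and Cauchy–Schwarz in (12) gives

$$y_m^2\le\Big(1+\frac{4\beta}s\Big)y_{m-1}^2+2\beta'G_my_{m-1}\le e^{4\beta/s}(y_{m-1}+\beta'G_m)^2.$$

Since $y_0=S_*$ and $T\le Z_M$, induction proves (a).

**(b)** By (4), $\Phi(v_m)\le\Phi(u_{m-1})+(2\beta+2)\|g_m\|$. Lemma 1(b) then gives

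$$\|\Phi(u_m)\|_{\rm rms}\le(1+\sqrt2/s)\big(\|\Phi(u_{m-1})\|_{\rm rms}+(2\beta+2)G_m\big).$$

Iterate, and use $\|u_M\|\le\Phi(u_M)$ and $2\sqrt2\le3$.

**Proof of (8).** Let $M\le s$. If $\beta\ge1/2$, use (b). Otherwise use (a), together with $\beta'\le8\beta/3$, $e^{4\beta}-1\le C\beta$ and $S_*\le\Gamma$.

**(c)** By (8), $T\le C\beta\Gamma^2$. Hence all the vectors $u_m$ and $v_m$ have rms norm at most $C\Gamma$. Sum (12) over $m$, using (6) in place of (7):

$$T\le2\beta'\sum_m\mathbb E\|u_{m-1}\wedge g_m\|+C(\beta^2+\beta M/s)\Gamma^2.$$

We have $\|u_{m-1}\wedge g_m\|\le\|S_{m-1}\wedge g_m\|+\|u_{m-1}-S_{m-1}\|\|g_m\|$. So the sum is at most $2\mathcal A+\sqrt T\,\Gamma$. Since $\beta'=\beta+O(\beta^2)$, it remains to prove the area bound.

Fix the inputs. Parametrize the polygon $0,S_1,\dots,S_M$ by arc length on $[0,\Lambda]$, where $\Lambda=\sum_m\|g_m\|$. Let $r(t)$ be its distance from the origin, and put $I=\int r'^2$. Wirtinger's inequality [6] states that an absolutely continuous function on $[0,\Lambda]$ with $r(0)=0$ satisfies $\int r^2\le(2\Lambda/\pi)^2\int r'^2$. By Cauchy–Schwarz,

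$$\sum_m\|S_{m-1}\wedge g_m\|=\int_0^\Lambda r\sqrt{1-r'^2}\,dt\le\frac{2\Lambda}\pi\sqrt{I(\Lambda-I)}\le\frac{\Lambda^2}\pi.$$

Finally, $\mathbb E\Lambda^2\le\Gamma^2$ by Minkowski's inequality. ∎

### A.4 Proof of Theorem 2

We use an elementary mean-field argument, in the spirit of [11]. A *program* is a fixed finite list of steps. Each step creates a vector in one of three ways:

1. Draw independent copies of a bounded random variable as coordinates, and divide by $\sqrt d$.
2. Form a fixed linear combination of earlier vectors.
3. Apply $Q_s$ to an earlier vector.

The *scalar version* of the program performs the same steps on real random variables. Step 1 draws one unscaled copy. Step 3 rounds $X$ without bias to the grid $h\mathbb Z$, where $h=2\beta\|X\|_{\rm rms}$. Rounding with $h=0$ is the identity.

**Lemma 3.** *Let $w$ be a vector of a program and $X$ its scalar version. Then $\mathbb E\|w\|^2\to\mathbb EX^2$ in the high-dimensional limit.*

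*Proof.* Multiply all the vectors by $\sqrt d$ and arrange them as columns of an array. Quantizing $w$ moves each entry by at most $\sqrt d\,\|w\|/s\le(\sqrt d/s)\|\sqrt d\,w\|_\infty$. So all entries are bounded by a constant independent of $d$.

We show by induction that the average of any continuous function $f$ over the rows converges in probability to its expectation in the scalar version. Step 2 clearly preserves this. In steps 1 and 3, the new entries are independent given the old columns. By Chebyshev's inequality, the average of $f$ differs from its conditional mean by a term that tends to zero in probability.

In step 1, this conditional mean is the average of a continuous function of the old rows. In step 3, it is the average of a function of the old row and of the step $\sqrt d\,\|w\|/s$. That function is obtained from $f$ by linear interpolation between grid points. It is jointly continuous, and hence uniformly continuous on the relevant compact set. The step converges in probability by the induction hypothesis. This completes the induction, and bounded convergence proves the lemma. ∎

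**Lemma 4.** *Let $X=Y+b\varepsilon$, where $b\ge0$ and $\varepsilon$ is a uniform sign independent of $Y$. Rounding $X$ to $h\mathbb Z$ has mean squared error at least $hb-2b^2$.*

*Proof.* Assume $h>0$. By evenness, subadditivity and (3), the error is

$$\frac{h^2}2\,\mathbb E\Big[\psi\Big(\frac{Y+b}h\Big)+\psi\Big(\frac{Y-b}h\Big)\Big]\ge\frac{h^2}2\,\psi\Big(\frac{2b}h\Big)\ge hb-2b^2.\qquad∎$$

**Main Proof of Theorem 2.** By Lemma 3 we may work with scalar versions. Let $\varepsilon_m$ be independent uniform signs, and let $h_m=2\beta\|v_m\|_{\rm rms}$.

**(a)** For later use, take $g_m=Y+\sigma\varepsilon_m$, where $Y$ is bounded and independent of the signs and the rounding randomness. The theorem is the case $Y=0$.

Put $r_m=\|u_m-mY\|_{\rm rms}/\sigma$. The variable $u_m-mY$ has conditional mean zero given $Y$, so $h_m\ge2\beta\sigma r_{m-1}$. Each hop adds the variance $\sigma^2$ of its sign and a nonnegative rounding variance. By Lemma 4,

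$$r_m^2\ge r_{m-1}^2+\max\{1,\ 2\beta r_{m-1}-1\}.$$

Thus $r_m^2\ge m$. As $r_m\to\infty$, the recursion gives $\liminf(r_m-r_{m-1})\ge\beta$, and so $\liminf r_M/M\ge\beta$.

If $\beta\le1$, the maximum is at least $\max\{1,\beta r_{m-1}\}\ge\frac23\beta r_{m-1}+\beta^2/9$. Hence $r_m\ge r_{m-1}+\beta/3$, and

$$\mathbb E(u_M/M-Y)^2\ge\sigma^2\max\Big\{\frac1M,\frac{\beta^2}9\Big\}\ge\frac{\sigma^2}{10}\Big(\frac1M+\beta^2\Big).\tag{13}$$

**(b)** Take $g_m=\cos\phi_m+\varepsilon_m\sin\phi_m$, where $\phi_m=\pi m/(2M)$. Then $\Gamma=M$, and $h_m\ge2\beta\,\mathbb Ev_m=2\beta\sum_{j\le m}\cos\phi_j$. By Lemma 4,

$$\frac T{M^2}\ge\frac{2\beta}{M^2}\sum_{m=1}^M\sin\phi_m\sum_{j\le m}\cos\phi_j-\frac2M\ \longrightarrow\ \frac{4\beta}\pi\int_0^1\sin^2\frac{\pi t}2\,dt=\frac{2\beta}\pi.$$

For the other bound, take $g_m=1$. Then $u_m$ is a nonnegative multiple of $h_m$ with mean $m$. Therefore

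$$\mathbb Eu_m^2\ge h_mm\ge2\beta m\,\|u_{m-1}\|_{\rm rms}.$$

The numbers $a_m=\|u_m\|_{\rm rms}/(2\beta m)$ satisfy $a_m\ge1/(2\beta)$ and $a_m^2\ge\frac{m-1}ma_{m-1}$. So $\liminf a_m\ge1$. Since $T=\mathbb Eu_M^2-M^2$, we get $\liminf T/M^2\ge4\beta^2-1$. ∎

### A.5 Proof of Theorem 3 and the Corollaries

We insert (8) into the standard descent argument [3,16]. Condition on $x_n=x$, and put $\tau=\gamma K$, $\sigma_K=\sigma/\sqrt K$ and $G=\|\nabla F(x)\|$. Decompose

$$g_m/\tau=\nabla F_m(x)+\zeta_m+b_m.$$

Here $\zeta_m$ is the average of the $K$ gradient noises, and $b_m$ is the average of $\nabla F_m(x^{(m)}_{n,k})-\nabla F_m(x)$. The $\zeta_m$ are independent and centered, with $\|\zeta_m\|_{\rm rms}\le\sigma_K$.

**Local drift.** The quantity $D_m=\max_k\|x^{(m)}_{n,k}-x\|_{\rm rms}$ satisfies $D_m\le\tau(\|\nabla F_m(x)\|+\sigma_K)+\tau LD_m$. Also $\|b_m\|_{\rm rms}\le LD_m$. For $\tau L\le1/2$ it follows that

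$$B:=\Big(\frac1M\sum_m\mathbb E\|b_m\|^2\Big)^{1/2}\le2\tau L(G+\kappa+\sigma_K).\tag{14}$$

**Aggregation error.** Let $p^2$ and $q^2$ be the averages over workers of the squared mean and of the variance of $g_m/\tau$. Then $p\le G+\kappa+B$ and $q\le\sigma_K+B$. The workers are independent, so for any ordering within each block,

$$\sum_{\rm blocks}S_*^2\le\tau^2(M^2p^2+Mq^2),\qquad\sum_{\rm blocks}\Gamma^2\le\tau^2M^2(p^2+q^2).$$

By (8), Cauchy–Schwarz over the blocks, and $2ab\le a^2+b^2$,

$$\frac1{\tau^2M^2}\sum_{\rm blocks}T\le C\Big[(\beta+\beta^2)p^2+\beta pq+\Big(\frac1M+\beta^2\Big)q^2\Big]\le C\big[(1+\beta^2)(G^2+B^2)+\Sigma^2\big].\tag{15}$$

The last step uses $\beta(G+B)\sigma_K\le(G+B)^2+\beta^2\sigma_K^2$ and $\beta\kappa B\le\beta^2\kappa^2+B^2$.

**Descent.** Write $x_{n+1}=x-\tau\hat g$. Unbiasedness gives $\|\mathbb E\hat g-\nabla F(x)\|\le B$. The exact average of the $g_m/\tau$ has second moment at most $3(G^2+\sigma_K^2/M+B^2)$. So $\mathbb E\|\hat g\|^2$ also obeys the last bound in (15). By smoothness,

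$$\mathbb EF(x_{n+1})\le F(x)-\frac\tau2G^2+\frac\tau2B^2+CL\tau^2\big[(1+\beta^2)(G^2+B^2)+\Sigma^2\big].$$

Substitute (14). If $\tau L(1+\beta^2)\le c$ with $c$ small enough, then

$$\mathbb EF(x_{n+1})\le F(x)-\frac\tau4G^2+CL\tau^2\Sigma^2+CL^2\tau^3(\kappa^2+\sigma_K^2).$$

Summing over $n$ proves Theorem 3. Substituting the stated stepsize proves Corollary 1.

For Corollary 2, Theorem 5(a) bounds the left side of (15) by $C(\beta+\beta^2)(p^2+q^2)$. This gives the last bound in (15) with the new $\Sigma$. The rest of the proof is unchanged. ∎

### A.6 Proof of Theorem 4

Put $\gamma_*=\nu^{-1}\sqrt{\Delta/(LN)}$, so that $\gamma_*LN\ge1$. In both cases below, the gradient noise is uniform on $\{\pm\sigma/\sqrt d\}^d$.

*Case $\gamma\le\gamma_*$.* Take $F(x)=\frac a2\|x\|^2$ with $a=1/(2\gamma_*N)\le L$, and choose $x_1$ with $F(x_1)=\Delta$. Unbiasedness gives $\mathbb Ex_n=(1-\gamma a)^{n-1}x_1$, and the factor is at least $1/2$ for $n\le N$. By Jensen's inequality,

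$$\mathbb E\|\nabla F(x_n)\|^2\ge\frac{a\Delta}2=\frac\nu4\sqrt{\frac{L\Delta}N}.$$

*Case $\gamma>\gamma_*$.* Take $F(x)=\frac L2\|x\|^2$ and $x_1=0$. The whole run is a program. Let $X_n$ be the scalar version of $x_n$. By (13) with $Y=LX_n$,

$$\mathbb EX_{n+1}^2\ge(1-\gamma L)^2\,\mathbb EX_n^2+\gamma^2\nu^2.$$

For integers $0\le j\le1/(4\gamma L)$ we have $(1-\gamma L)^{2j}\ge1/2$. Since $\gamma LN\ge1$,

$$\mathbb EX_n^2\ge\frac{\gamma^2\nu^2}2\min\Big\{n-1,\frac1{4\gamma L}\Big\}\ge\frac{\gamma\nu^2(n-1)}{8LN}.$$

The average of $L^2\,\mathbb EX_n^2$ over $n\le N$ is therefore at least $L\gamma_*\nu^2/32=\frac\nu{32}\sqrt{L\Delta/N}$. Lemma 3 gives the claim for all large $d$. ∎

### A.7 Proof of Theorem 5

Since $\mathbb E(\sum_m\|g_m\|)^2\le\Gamma^2$, we may condition on the inputs and treat them as deterministic. For a subformula with output $w$, let $\Gamma_w$, $H_w$ and $T_w$ be its sum of input norms, its depth and its error. The two operands of an addition are independent, so their errors add. Quantizing $w$ adds $\mathbb EV(w)$ to the error.

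**(b)** Let $P(v)=\|v\|_1^2-\|v\|^2=\sum_{i\ne j}|v_iv_j|$. By subadditivity, for $v\neq0$,

$$V(v)\le\frac{\|v\|^2}s\sum_i\psi\Big(\frac{v_i}{\|v\|}\Big)=\frac{\|v\|(\|v\|_1-\|v\|)}s\le\frac{P(v)}{2s}.$$

Let $a_i$ be the sum of $|g_{m,i}|$ over the inputs of $w$. We claim that

$$\mathbb E|w_i|\le a_i,\qquad\mathbb E|w_iw_j|\le a_ia_j\quad(i\ne j).\tag{16}$$

This holds for inputs. It passes to sums by the triangle inequality and independence. Quantization leaves both expectations unchanged, because it rounds coordinates independently, without bias, and never reverses a sign. This proves (16), and hence

$$\mathbb EP(w)\le d\,\Gamma_w^2.\tag{17}$$

Quantizing $w$ therefore adds at most $d\Gamma_w^2/(2s)$ to the error. Quantized subformulas of equal depth have disjoint inputs, so their values of $\Gamma_w^2$ sum to at most $\Gamma^2$. Summing over the $H$ depths proves (b).

**(a)** We distinguish three cases. For a sum $w=w_1+w_2$, we write $\Gamma_i=\Gamma_{w_i}$ and order the operands so that $\Gamma_2\le\Gamma_1$.

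*Case $\beta\le1/8$.* Let $\lambda=5\beta/4$. We prove by induction on the formula that

$$(1-\lambda)T_w+\mathbb EV(w)\le3\beta(1+H_w/s)\,\Gamma_w^2.\tag{18}$$

Since $H_w\le s$, this implies $T_w\le8\beta\Gamma_w^2$, and so $\mathbb E\|w\|^2\le2\Gamma_w^2$.

Inputs satisfy (18) because $V(g)\le\beta^2\|g\|^2$. By Lemma 1(a), a quantization increases the left side by at most $3\beta\Gamma_w^2/s$. For a sum, (7) and Cauchy–Schwarz give $\mathbb EV(w)\le\mathbb EV(w_1)+6\beta\Gamma_1\Gamma_2$. The extra term is covered by the cross term of $3\beta(\Gamma_1+\Gamma_2)^2$. This proves (18).

*Case $\beta>1/8$ and $s\ge16$.* We prove by induction that

$$\|\Phi(w)\|_{\rm rms}\le A_w\Gamma_w,\qquad A_w=32\beta(1+\sqrt2/s)^{H_w}.\tag{19}$$

Inputs satisfy (19) because $1+2\beta\le32\beta$. Quantization preserves it by Lemma 1(b).

For a sum, put $A=A_w\ge4$. The induction hypothesis gives $\|w_i\|_{\rm rms}\le A\Gamma_i$. By (17),

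$$\|\ell(w_i)\|_{\rm rms}\le(2\beta+A/s)\,\Gamma_i\le\tfrac A8\,\Gamma_i.$$

Now use $\Phi^2=\|\cdot\|^2+2V+U^2$ and bound the three terms. Independence gives

$$\mathbb E\|w\|^2\le\mathbb E\|w_1\|^2+A^2\Gamma_2^2+2\Gamma_1\Gamma_2.$$

By (5) and Cauchy–Schwarz,

$$2\,\mathbb EV(w)\le2\,\mathbb EV(w_1)+A^2\Gamma_1\Gamma_2.$$

By (4) and $U\le\ell$, we have $U(w)^2-U(w_1)^2\le2(\ell(w_1)+\ell(w_2))(\ell(w_2)+\|w_2\|)$. Hence

$$\mathbb EU(w)^2\le\mathbb EU(w_1)^2+\tfrac9{16}A^2\Gamma_1\Gamma_2.$$

The coefficients of $\Gamma_1\Gamma_2$ total $2+\frac{25}{16}A^2\le2A^2$. So $\mathbb E\Phi(w)^2\le A^2(\Gamma_1+\Gamma_2)^2$, which proves (19). For the output $w$ of a reduction with $H\le s$, we get $T\le\mathbb E\Phi(w)^2\le C\beta^2\Gamma^2$.

*Case $s<16$.* Part (b) with $H\le s$ gives $T\le\frac d2\Gamma^2=2s^2\beta^2\Gamma^2\le C\beta^2\Gamma^2$.

**(c)** All vectors stay in the nonnegative quadrant, so (16) holds with equality and $\mathbb EP(v_m)=m^2$.

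On the open quarter of the unit circle, the ratio $V/P$ is continuous. It is also positive there. Indeed, $V(v)=0$ would give positive integers with $a^2+b^2=s^2$. This is impossible when $s$ is a power of two, as repeated reduction modulo $4$ shows. At either end of the arc, the smaller coordinate alone gives $\liminf V/P\ge1/(2s)$.

By compactness and homogeneity, there is $c_s>0$ with $V\ge3c_sP$ on the whole quadrant. Therefore

$$T=\sum_{m=1}^M\mathbb EV(v_m)\ge3c_s\sum_{m=1}^Mm^2\ge c_sM^3=c_sH\Gamma^2.\qquad∎$$
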